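# Cross-Validated Model Averaging for Support Vector Machines: The Sharp Constant for the Excess Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machines (SVMs) built on different sets of covariates can be averaged with weights chosen by $J$-fold cross-validation. Zou et al. (2021) showed that the hinge risk of this average is asymptotically equivalent to that of the best average. Both risks contain an irreducible part, which can hide large differences between weights. We remove this part and prove that the ratio of the excess risks is asymptotically at most $1+1/\{4J(J-1)\}$. The constant is attained for every fixed $J$. For nested models, the dimension may be as large as $n$ divided by a power of $\log n$, and the oracle excess risk need only dominate $J\log^3n/n$. Arbitrary candidate sets are covered with a larger remainder. The ratio tends to one if $J$ diverges slowly, or if the two-fold and three-fold criteria are combined by extrapolation. We also extend the original optimality property to exponentially many models of dimension $o(n)$.

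## 1. Introduction

The accuracy of a linear support vector machine (SVM; Vapnik, 1995) depends on which covariates it uses. Model averaging fits several candidate models and combines them, and is usually judged against the infeasible best weights. For least squares, Hansen (2007) and Hansen and Racine (2012) showed that Mallows and jackknife weights match this oracle asymptotically. Peng et al. (2023) and Peng (2025) gave non-asymptotic results for Mallows weights.

For the SVM, Zou et al. (2021) chose the weights $\hat w$ by $J$-fold cross-validation (CV). They proved that the out-of-sample hinge risk $R_n$ satisfies
$$R_n(\hat w)\big/\inf_wR_n(w)\to1\quad\text{in probability}.\tag{1}$$
Their theorem allows $S_n=O(n^\tau)$ models of dimension at most $p_{\max}=O(n^\kappa)$, where $\kappa<1/5$ and $\tau<1-2\kappa$. Yuan et al. (2021) treated leave-one-out weights with $\kappa<1/4$. They bounded the regret $R_n(\hat w)-\inf_wR_n(w)$ by $O_p(p_{\max}\sqrt{\log p/n})$, where $p$ is the total number of covariates. Liu et al. (2026) proved (1) for a smoothed hinge loss, also with $\kappa<1/4$.

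There are related results for general losses. Yu et al. (2024) established optimality when the approximation error of the best average dominates the estimation error. Wan et al. (2025) bounded the error of CV weights for penalised high-dimensional candidates. The preprint arXiv:2612.20667 bounds the regret with the estimation error of the candidates as one of the remainder terms.

Property (1) says little about the trade-off between bias and variance that motivates averaging. For nested models, which the algorithm of Zou et al. produces, the largest model alone satisfies (1), however many useless covariates it contains. A more informative comparison subtracts the irreducible risk from both sides. The variance of the candidates then belongs to the leading term, and it matters that CV trains on fewer than $n$ observations. This bias is classical (Burman, 1989), and Arlot (2008) proved that it makes a bounded number of folds suboptimal for model selection. To our knowledge, its exact worst-case cost for model averaging has not been determined.

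Our main contribution is an oracle inequality for the excess hinge risk of the estimator of Zou et al., with leading constant
$$K_J=1+\frac1{4J(J-1)},$$
and a proof that this constant cannot be lowered. Five folds therefore cost at most $1.25\%$ of the oracle excess risk, and ten folds at most $0.28\%$. For nested models the remainder is $J\log^3n/n$, and every $\kappa<1$ is allowed. As a first step we prove (1), for fixed $J$, whenever $p_{\max}+\log S_n=o(n)$.

Section 2 defines the estimator, Section 3 states the upper bounds, and Section 4 shows that the constant is attained. Section 5 concludes. All proofs are in the Appendix.

## 2. Model setup and estimation method

### 2.1 SVM and model averaging

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$. Here $y\in\{-1,1\}$, and $x=(1,x^{+T})^T\in\mathbb R^{p+1}$. The distribution and $p$ may depend on $n$. Write
$$\ell_\beta=(1-yx^T\beta)_+,\qquad L(\beta)=\mathbb E\ell_\beta .$$

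Model $s\in\{1,\dots,S_n\}$ contains the intercept and a non-random set of $p_s$ covariates. These sets are distinct. Let $\mathcal V_s\subset\mathbb R^{p+1}$ be the corresponding coordinate subspace. Its dimension is $k_s=p_s+1$, and $p_{\max}=\max_sk_s$. The models are *nested* if $\mathcal V_1\subset\dots\subset\mathcal V_{S_n}$. The $s$th SVM is any
$$\hat\beta_s\in\arg\min_{\beta\in\mathcal V_s}\Big\{\frac1n\sum_{i=1}^n(1-y_ix_i^T\beta)_++\frac\lambda2\|\beta^+\|_2^2\Big\},\tag{2}$$
where $\beta^+$ omits the intercept. For $w$ in the simplex $\mathcal W=\{w\in[0,1]^{S_n}:\sum_sw_s=1\}$, put
$$\hat\beta(w)=\sum_sw_s\hat\beta_s,\qquad R_n(w)=L\{\hat\beta(w)\}.$$
Weighted sums of other quantities indexed by $s$ are written in the same way as $\hat\beta(w)$.

### 2.2 Weight choice criterion

Let $2\le J\le n$ and $M=\lfloor n/J\rfloor$. The $j$th fold is $\mathcal A(j)=\{(j-1)M+1,\dots,jM\}$. Let $\tilde\beta_s^{[-j]}$ be the estimator (2) computed from the $n-M$ observations outside $\mathcal A(j)$. The weight vector $\hat w$ is any minimiser over $\mathcal W$ of
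$$\mathrm{CV}_J(w)=\frac1{JM}\sum_{j=1}^J\sum_{i\in\mathcal A(j)}\big(1-y_ix_i^T\tilde\beta^{[-j]}(w)\big)_+ .$$
Up to normalisation, this is the criterion that Zou et al. describe and use in their proofs. Their displayed definition interchanges the training and validation indices. We call the full sample and the $J$ reduced samples the *training samples*.

## 3. Theoretical justification

### 3.1 Notations and technical conditions

Let $\mathcal V_0=\mathcal V_1+\dots+\mathcal V_{S_n}$, whose dimension is unrestricted. For $s=0,\dots,S_n$, assume that $L$ has a minimiser $\beta_s^*$ on $\mathcal V_s$, and write $\beta^\circ=\beta_0^*$. The excess risk and its oracle value are
$$\mathcal E_n(w)=R_n(w)-L(\beta^\circ),\qquad \mathcal E_n^*=\min_{w\in\mathcal W}\mathcal E_n(w).$$
Let $\|u\|^2=\mathbb E(x^Tu)^2$, and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. Let $H_s(\beta)$ be the Hessian of the restriction of $L$ to $\mathcal V_s$. In the following conditions, $c_0,C_0>0$ do not depend on $n$.

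**Condition 1.** For $u\in\mathcal V_0$, $\|x^Tu\|_{\psi_2}\le C_0\|u\|$ and $\|u\|\ge c_0\|u\|_2$.

**Condition 2.** For $0\le s\le S_n$ and $\epsilon>0$, $\Pr(|1-yx^T\beta_s^*|\le\epsilon)\le C_0\epsilon$.

**Condition 3.** For $0\le s\le S_n$, $H_s(\beta)$ exists on $\{\beta\in\mathcal V_s:\|\beta-\beta_s^*\|\le c_0\}$. For such $\beta$ and all $u\in\mathcal V_s$,
$$c_0\|u\|^2\le u^TH_s(\beta_s^*)u\le C_0\|u\|^2,\qquad |u^T\{H_s(\beta)-H_s(\beta_s^*)\}u|\le C_0\|\beta-\beta_s^*\|\,\|u\|^2 .$$

**Condition 4.** We have $p_{\max}+\log S_n=o(n)$. Each fit uses a non-random penalty $0\le\lambda\le C_0\sqrt{\log n/n}$, which may differ between fits.

Condition 1 replaces the bounded covariates of Zou et al. by a sub-Gaussian design. Neither assumption implies the other. Condition 2 corresponds to their upper bound on the density at the margin. Condition 3 strengthens their Hessian condition with an upper bound and a uniform modulus of continuity. For nested models, the case $s=0$ is just the largest model. Section 4 verifies Conditions 1–3 for Gaussian classes in any dimension.

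Throughout, $c$ and $C$ denote positive constants that depend only on the constants in the assumptions. We set
$$t_n=\log(nS_n),\qquad v_s=\sqrt{(k_s+t_n)/n},\qquad \bar v=\max_{1\le s\le S_n}v_s,\qquad\delta_n=\bar v^{1/2}\log^{3/2}n .$$

### 3.2 Theoretical results

Let $x_{(s)}$ consist of the coordinates of $x$ used by model $s$. The influence function of that model, regarded as an element of $\mathcal V_s$, is
$$\zeta_s=H_s(\beta_s^*)^{-1}yx_{(s)}\mathbf 1\{yx^T\beta_s^*<1\}.$$

**Lemma 1.** *Assume Conditions 1–4. With probability tending to one, the following holds for all $1\le s\le S_n$ and all $J+1$ training samples. If $\hat\beta_s$ is the fit and $\bar\zeta_s$ is the mean of $\zeta_s$ over the sample, then*
$$\|\hat\beta_s-\beta_s^*\|+\|\bar\zeta_s\|\le Cv_s,\qquad\|\hat\beta_s-\beta_s^*-\bar\zeta_s\|\le C\big(\delta_nv_s+\sqrt{\log n/n}\big).$$

This is a uniform, growing-dimension form of the Bahadur representation of Koo et al. (2008). Its first inequality already widens the range of (1).

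**Theorem 1.** *(a) Under Conditions 1–4, $\inf_wR_n(w)\ge c$ and*
$$R_n(\hat w)-\inf_wR_n(w)=O_p\big\{\bar v\big(1+\sqrt{Jt_n/n}\big)\big\}.$$
*In particular, (1) holds if $Jt_n=O(n)$.*

*(b) Assume Condition 4, $\|x\|_\infty\le C_0$, and $\|\beta_s^*\|_2\le C_0\sqrt{p_{\max}}$ for $s\ge1$. Assume also that, for each fixed $\Delta$ and all large $n$,*
$$L(\beta_s^*+u)-L(\beta_s^*)\ge c_0\|u\|_2^2\qquad\big(s\ge1,\ u\in\mathcal V_s,\ \|u\|_2\le\Delta\sqrt{p_{\max}t_n/n}\big).$$
*Then $R_n(\hat w)-\inf_wR_n(w)=O_p(p_{\max}\sqrt{t_n/n})$.*

Part (b) is the setting of Zou et al., with the local quadratic growth used in their proof made explicit. Together with their lower bound on $\inf_wR_n(w)$, it gives (1) for $\log S_n=O(n^\tau)$ and $2\kappa+\tau<1$. Theorem 1 uses standard methods. The main result is the following.

**Theorem 2.** *Assume Conditions 1–4 and $Jt_n=o(n)$. Define $\rho_n$ in either of two ways.*

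*(a) If the models are nested and $p_{\max}\log^{10}n=o(n)$, let $\rho_n=J\log^3n/n$.*

*(b) For arbitrary models, let*
$$\rho_n=\min\Big\{\frac{JS_n\log n}n,\sqrt{\frac{Jt_n}n}\Big\}+\bar v^{\,3}\log^3n .$$

*For every $\eta>0$ there is a constant $C_\eta$ such that, with probability tending to one,*
$$\mathcal E_n(\hat w)\le\Big\{1+\frac1{4J(J-1)}+\eta\Big\}\mathcal E_n^*+C_\eta\rho_n .\tag{3}$$

Both sides of (3) concern the SVMs fitted to all $n$ observations. The candidates may be correctly specified or misspecified. Since $K_J\ge1$, the inequality remains true if $L(\beta^\circ)$ is replaced by any smaller benchmark, such as the Bayes hinge risk.

In case (b) with fixed $J$, the first term of $\rho_n$ has the form of the convex aggregation rate of Tsybakov (2003), up to logarithms. The second term is $o(1/n)$ if $\kappa<1/3$ and $S_n$ is polynomial in $n$. This includes the whole range of dimensions considered by Zou et al.

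**Corollary 1.** *In the setting of Theorem 2, suppose that $\rho_n/\mathcal E_n^*\to0$ in probability. Then*
$$1\le\mathcal E_n(\hat w)/\mathcal E_n^*\le K_J+o_p(1),$$
*so the ratio tends to one if $J\to\infty$. If the assumptions hold with $J=3$ and $\check w$ minimises $2\,\mathrm{CV}_3-\mathrm{CV}_2$ over $\mathcal W$, then $\mathcal E_n(\check w)/\mathcal E_n^*\to1$ in probability.*

*In case (a), the assumption on $\mathcal E_n^*$ holds whenever*
$$\min_{s\ge1}\big[n\{L(\beta_s^*)-L(\beta^\circ)\}+p_s\big]\big/(J\log^5n)\to\infty.\tag{4}$$

For fixed $J$, (4) asks only that no model of polylogarithmic size be almost exactly as good as the largest. The criterion $2\,\mathrm{CV}_3-\mathrm{CV}_2$ is a Richardson extrapolation, with the same purpose as the correction of Burman (1989). It need not be convex.

## 4. A Gaussian example

Consider the linear discriminant model
$$\Pr(y=1)=\Pr(y=-1)=1/2,\qquad x^+\mid y\sim N(y\mu,\Sigma),\tag{5}$$
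which is the first simulation design of Zou et al. Let $\Delta_s^2=\mu_{(s)}^T\Sigma_{(s)}^{-1}\mu_{(s)}$, where $\mu_{(s)}$ and $\Sigma_{(s)}$ are restricted to the covariates in $\mathcal V_s$.

**Lemma 2.** *In model (5), suppose that $\lambda_{\min}(\Sigma)$ is bounded away from zero. Suppose also that $\Delta_0,\dots,\Delta_{S_n}$ are uniformly bounded away from zero and infinity. Then Conditions 1–3 hold.*

**Theorem 3.** *Fix $J\ge2$ and $\kappa\in(0,1)$. In (5), take $p=\lfloor n^\kappa\rfloor$, $\Sigma=I$ and $\mu=(1,h_n,0,\dots,0)^T$. Let the first candidate use only the first covariate, and let the second use all $p$. Take penalties as in Condition 4. There is a sequence $h_n\in[0,1]$ for which $\mathcal E_n^*$ is of exact order $p/n$ in probability and*
$$\frac{\mathcal E_n(\hat w)}{\mathcal E_n^*}\to1+\frac1{4J(J-1)}\quad\text{in probability}.$$

Here Theorem 2(a) applies and $\rho_n/\mathcal E_n^*\to0$. Thus $K_J$ is the smallest possible constant in (3), and ordinary CV with a fixed number of folds is not always optimal in excess risk.

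## 5. Concluding remarks

The worst-case relative cost of $J$-fold CV in SVM averaging is $1/\{4J(J-1)\}$. CV overstates the variance by a fraction $1/(J-1)$, but convexity of the weight set makes the effect on the risk quadratic in that fraction. This agrees with the finding of Zou et al. that the number of folds matters little in their experiments.

We have not optimised the logarithmic factors. Theorem 2 does not cover leave-one-out CV. Like the theorem of Zou et al., it treats the candidate set as given, so it covers screening on an independent sample but not screening on the same data.

## A. Appendix

Throughout, $n$ is sufficiently large. We write $P$ for expectation over a new observation. The empirical mean over a training sample, of size $m\ge n/2$, is $\mathbb P$. The empirical mean over fold $j$, of size $M\ge n/(2J)$, is $\mathbb P_j$.

### A.1 Preliminaries

Give $\mathcal V_0$ the inner product $\langle u,u'\rangle=u^TH_0(\beta^\circ)u'$. By Condition 3, its norm $|u|$ is equivalent to $\|u\|$. Gradients, Hessians and the orthogonal projections $\Pi_s$ onto $\mathcal V_s$ now refer to this inner product. The Hessian of $L$ at $\beta^\circ$ is then the identity, and $H_s=H_s(\beta_s^*)$ has eigenvalues in $[c,C]$.

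Define $z\in\mathcal V_0$ by $\langle z,u\rangle=yx^Tu$, and let $I_s=\mathbf 1\{\langle z,\beta_s^*\rangle<1\}$. The function $L$ is $C$-Lipschitz on $\mathcal V_0$. By Condition 2 it is differentiable at $\beta_s^*$, with gradient $g_s=-\mathbb E(zI_s)$ orthogonal to $\mathcal V_s$. Hence $\zeta_s=H_s^{-1}\Pi_szI_s$ is centred. Condition 1 gives
$$\|\langle\zeta_s,u\rangle\|_{\psi_2}\le C|u|,\qquad\big\||\zeta_s|\big\|_{\psi_2}+\big\||\Pi_sz|\big\|_{\psi_2}\le C\sqrt{k_s}.\tag{6}$$
Condition 3 and convexity give
$$L(\beta_s^*+u)-L(\beta_s^*)\ge c\min(|u|,|u|^2),\qquad u\in\mathcal V_s,\quad0\le s\le S_n.\tag{7}$$
Since $L(0)=1$, it follows that $|\beta_s^*|\le C$.

We use three probability bounds.

**(T1)** Let $T\ni0$ be a set of radius $R$ in a Euclidean space. Suppose that $X_0=0$ and $\|X_u-X_{u'}\|_{\psi_2}\le K|u-u'|$ on $T$. Talagrand's comparison theorem (see Liaw et al., 2017, Theorem 4.1) states that, with probability at least $1-2e^{-q}$,
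$$\sup_T|X_u|\le CK\big(\mathbb E\sup_T\langle G,u\rangle+R\sqrt q\big),$$
where $G$ is standard normal. Consequently, if $f_0=0$ and $\|f_u-f_{u'}\|_{\psi_2}\le C|u-u'|$, then for a sample of any size $m$ and with the same probability,
$$\sup_{u\in T}|(\mathbb P-P)f_u|\le CR\sqrt{(k+q)/m}.$$
This holds whenever $T$ lies in a $k$-dimensional subspace or is the convex hull of at most $e^k$ points.

**(T2)** Suppose that $\mathbb E|X|^k\le k!\,\sigma^2b^{k-2}/2$ for all integers $k\ge2$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives
$$|(\mathbb P-P)X|\le\sigma\sqrt{2q/m}+bq/m$$
with probability at least $1-2e^{-q}$. By integration, $C$ times the right side bounds the $L^q$ norm of the left side for $q\ge2$.

**(T3)** Let $R\ge1/n$, $|u|,|u'|\le R$, and
$$A=\{|1-\langle z,\beta_s^*\rangle|\le|\langle z,u\rangle|+|\langle z,u'\rangle|\}.$$
If $\|X\|_{\psi_2}\le C$ and $k\ge2$, then
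$$\mathbb E|X|^k\mathbf 1_A\le CR\sqrt{\log n}\,(Ck\log n)^{k/2}.$$
Indeed, $|\langle z,u\rangle|+|\langle z,u'\rangle|\le CR\sqrt{\log n}$ outside an event of probability $1/n$. Condition 2 therefore gives $\Pr(A)\le\pi:=CR\sqrt{\log n}$. By Hölder's inequality, the expectation is at most $\|X\|_{L^{k\log n}}^k\pi^{1-1/\log n}$, and $\pi^{-1/\log n}\le e$.

The next lemma shows that curvature forces the score to be non-degenerate.

**Lemma 3.** *Under Conditions 1–3, $\mathbb E\langle\zeta_0,u\rangle^2\ge c|u|^2$ for $u\in\mathcal V_0$, and $L(\beta^\circ)\ge c$.*

*Proof.* Choose a constant $\epsilon>0$ such that the Hessian of $L$ is at least half the identity within distance $\epsilon(|\beta^\circ|+1)$ of $\beta^\circ$. Put $\beta'=(1+\epsilon)\beta^\circ$. For $|u|=1$ and $0<h\le\epsilon$,
$$h^2/2\le L(\beta'+hu)+L(\beta'-hu)-2L(\beta')=\mathbb E\big(h|\langle z,u\rangle|-|1-\langle z,\beta'\rangle|\big)_+.$$
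If $I_0=0$, then $|1-\langle z,\beta'\rangle|\ge\epsilon$. Also $(a-\epsilon)_+\le a^3/\epsilon^2$ for $a\ge0$. The right side is thus at most $h\,\mathbb E|\langle z,u\rangle|I_0+Ch^3/\epsilon^2$. Taking $h$ to be a small constant gives $\mathbb E|\langle z,u\rangle|I_0\ge c$.

Since $\zeta_0=zI_0$, the Cauchy–Schwarz inequality yields the first claim, and also $\Pr(I_0=1)\ge c$. By Condition 2, $\Pr(\langle z,\beta^\circ\rangle<1-c')\ge c/2$ for a small constant $c'>0$. This proves the second claim. ∎

### A.2 Proof of Lemma 1

Fix $s$ and a training sample. Each event below fails with probability at most $Ce^{-3t_n}$, so a union bound covers all $S_n(J+1)$ fits.

*Step 1: localisation.* Let $F(u)$ be the penalised empirical objective at $\beta_s^*+u$, for $u\in\mathcal V_s$. The penalty is $C\lambda$-Lipschitz on $|u|\le1$, and $\lambda\le Cv_s$. Let $\Delta$ be a large constant. By (7) and (T1) with $q=3t_n$, uniformly on $|u|=\Delta v_s$,
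$$F(u)-F(0)\ge c\Delta^2v_s^2-C\Delta v_s^2>0 .$$
By convexity, minimisers exist and all lie in $\mathcal U=\{u\in\mathcal V_s:|u|\le\Delta v_s\}$. Applying (T1) to $f_u=\langle\zeta_s,u\rangle$ gives $|\bar\zeta_s|\le Cv_s$. We may therefore take $\Delta$ large enough that $\bar\zeta_s\in\mathcal U$.

*Step 2: the non-smooth remainder.* Put
$$f_u=\ell_{\beta_s^*+u}-\ell_{\beta_s^*}+\langle z,u\rangle I_s .$$
As a function of $\langle z,u\rangle$, this is 1-Lipschitz and vanishes when $|\langle z,u\rangle|<|1-\langle z,\beta_s^*\rangle|$. Hence
$$|f_u-f_{u'}|\le|\langle z,u-u'\rangle|\mathbf 1_A,$$
with $A$ as in (T3). For distinct $u,u'\in\mathcal U$, (T3) and $k^{k/2}\le k!$ show that $(f_u-f_{u'})/|u-u'|$ satisfies (T2) with $\sigma^2=Cv_s\log^{3/2}n$ and $b=C\sqrt{\log n}$.

Take an $n^{-3}$-net of $\mathcal U$ with at most $(3n^3)^{k_s}$ points. Apply (T2) to every pair of its points with $q=C(k_s\log n+t_n)\le Cnv_s^2\log n$. The resulting bound is
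$$C(v_s^{3/2}\log^{5/4}n+v_s^2\log^{3/2}n)\le C\delta_nv_s .$$
To pass from the net to $\mathcal U$, use $|f_u-f_{u'}|\le|\Pi_sz||u-u'|$. By (6), $(\mathbb P+P)|\Pi_sz|\le C\sqrt{k_st_n}\le Cn$ with the required probability. Therefore
$$|(\mathbb P-P)(f_u-f_{u'})|\le C\delta_nv_s|u-u'|+Cn^{-2},\qquad u,u'\in\mathcal U.\tag{8}$$

*Step 3: the expansion.* Since $g_s\perp\mathcal V_s$, we have $Pf_u=L(\beta_s^*+u)-L(\beta_s^*)$. By Condition 3, $Pf_u-\langle u,H_su\rangle/2$ is $Cv_s^2$-Lipschitz on $\mathcal U$. Moreover,
$$\mathbb P(\ell_{\beta_s^*+u}-\ell_{\beta_s^*})=Pf_u+(\mathbb P-P)f_u-\langle H_s\bar\zeta_s,u\rangle .$$
Let $\hat u=\hat\beta_s-\beta_s^*$. Completing the square and using (8),
$$0\ge F(\hat u)-F(\bar\zeta_s)\ge c|\hat u-\bar\zeta_s|^2-C(\delta_nv_s+\lambda)|\hat u-\bar\zeta_s|-Cn^{-2}.$$
Solving this quadratic inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

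Let $\mathbb P'=J^{-1}\sum_j\mathbb P_j$. This is the empirical mean of $JM\ge n/2$ observations.

(a) Lemma 3 gives the lower bound on the risk. With probability tending to one, the following hold for all $w$ and $j$:
$$|R_n(w)-L\{\beta^*(w)\}|\le C\bar v,\qquad|(\mathbb P'-P)\ell_{\beta^*(w)}|\le C\bar v,$$
$$\mathbb P_j|\langle z,\tilde\beta^{[-j]}(w)-\beta^*(w)\rangle|\le C\bar v\big(1+\sqrt{Jt_n/n}\big).$$
The first follows from Lemma 1. The second is (T1) with $q=3t_n$, applied to $f_u=\ell_u-1$ on the convex hull of $0$ and the $\beta_s^*$.

For the third, condition on the $j$th training sample. Apply (T1) with $q=3t_n$ to $f_u=|\langle z,u\rangle|$ on the convex hull of $0$ and the $\tilde\beta_s^{[-j]}-\beta_s^*$. By Lemma 1 this set has radius at most $C\bar v$, and $Pf_u\le C|u|$. Then take a union bound over $j$.

The hinge loss is 1-Lipschitz, so
$$\sup_w|\mathrm{CV}_J(w)-R_n(w)|\le C\bar v\big(1+\sqrt{Jt_n/n}\big).\tag{9}$$
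The regret is at most twice this supremum.

(b) For $u\in\mathcal V_s$ we have $|x^Tu|\le C\sqrt{p_{\max}}\|u\|_2$. Symmetrisation, contraction and the bounded differences inequality (Boucheron et al., 2013) give, with probability at least $1-e^{-3t_n}$,
$$\sup_{u\in\mathcal V_s,\ \|u\|_2\le R}|(\mathbb P-P)(\ell_{\beta_s^*+u}-\ell_{\beta_s^*})|\le CR\sqrt{p_{\max}t_n/n}.$$
On this ball the penalty decreases by at most $\lambda\|\beta_s^*\|_2R$, which satisfies the same bound.

As in Step 1 above, every fit is therefore within Euclidean distance $C\sqrt{p_{\max}t_n/n}$ of $\beta_s^*$. Replacing all fits by the $\beta_s^*$ changes $\mathrm{CV}_J$ and $R_n$ by at most $Cp_{\max}\sqrt{t_n/n}$.

Finally, $|x^T\beta_s^*|\le Cp_{\max}$. A linear Rademacher process on $\mathcal W$ attains its maximum at one of the $S_n$ vertices. The same three inequalities thus give
$$\sup_w|(\mathbb P'-P)\ell_{\beta^*(w)}|=O_p(p_{\max}\sqrt{t_n/n}),$$
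and the conclusion follows as in (a). ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Let $b_s=\beta_s^*-\beta^\circ$, $d_s=|b_s|$ and $a_s=d_s+v_s$. Then $n^{-1/2}\le a_s\le C$. Recall that $b(w)$, $d(w)$, $v(w)$, $a(w)$ and $\zeta(w)$ denote weighted sums. Define
$$B(w)=|b(w)|^2,\qquad V(w)=\mathbb E|\zeta(w)|^2/n,\qquad Q_\gamma=B+\gamma V,\qquad r(w)=Q_1(w)^{1/2},$$
and put $\alpha=n/(n-M)\le J/(J-1)$.

We will show that twice the excess risk behaves like $Q_1$, whereas CV minimises an approximation to $Q_\alpha$. The next lemma compares the two minimisers. It adapts the classical proof of the Kantorovich inequality to a convex constraint.

**Lemma 4.** *Let $\mathcal K\subset\mathcal W$ be compact and convex. If $w'\in\mathcal K$ and $Q_\alpha(w')\le\min_{\mathcal K}Q_\alpha+D$, then*
$$r(w')\le\sqrt{K_J}\,\min_{\mathcal K}r+\sqrt D.$$

*Proof.* Let $w_\alpha$ minimise $Q_\alpha$ on $\mathcal K$, and write $B_*=B(w_\alpha)$ and $V_*=V(w_\alpha)$. In terms of the bilinear forms of $B$ and $V$, first-order optimality gives, for $w\in\mathcal K$,
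$$B_*+\alpha V_*\le B(w_\alpha,w)+\alpha V(w_\alpha,w)\le(B_*+\alpha^2V_*)^{1/2}r(w).\tag{10}$$
The last step is the Cauchy–Schwarz inequality. The arithmetic–geometric mean inequality gives
$$4\alpha(B_*+V_*)(B_*+\alpha^2V_*)\le\{\alpha(B_*+V_*)+B_*+\alpha^2V_*\}^2=(1+\alpha)^2(B_*+\alpha V_*)^2 .$$
Combining this with (10), and using $1\le\alpha\le J/(J-1)$,
$$Q_1(w_\alpha)\le\frac{(1+\alpha)^2}{4\alpha}Q_1(w)\le K_JQ_1(w).$$
The first inequality in (10) also gives
$$Q_1(w'-w_\alpha)\le Q_\alpha(w'-w_\alpha)\le Q_\alpha(w')-Q_\alpha(w_\alpha)\le D.$$
The triangle inequality for the seminorm $r$ completes the proof. ∎

For nested least squares models, orthogonality prevents the errors of the candidates from cancelling. The $\beta_s^*$ are not projections of $\beta^\circ$, but the same conclusion holds up to a logarithm.

**Lemma 5.** *In case (a) of Theorem 2, for all $w\in\mathcal W$,*
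$$a(w)\le Cr(w)\log n+C\sqrt{\log n/n}.$$

*Proof. Step 1: bias.* The numbers $e_s=L(\beta_s^*)-L(\beta^\circ)\in[0,1]$ are non-increasing in $s\ge1$. We have
$$cd_s^2\le e_s\le Cd_s^2,\qquad|g_s-b_s|\le Cd_s^2,\qquad|g_s|\le Cd_s.$$
The lower bound follows from (7) and $d_s\le C$. The upper bounds follow from Condition 3 when $d_s$ is below a small constant, and from boundedness otherwise.

If $s\le s'$, then $b_s-b_{s'}\in\mathcal V_{s'}$. By convexity of $L$,
$$\langle g_{s'},b_s\rangle=\langle g_{s'},b_{s'}\rangle\ge e_{s'}\ge cd_{s'}^2.$$
If $s>s'$, the same argument gives $\langle g_s,b_{s'}\rangle\ge0$. Also $d_s\le Cd_{s'}$, so
$$\langle g_{s'},b_s\rangle=\langle b_{s'},g_s\rangle+\langle b_{s'},b_s-g_s\rangle+\langle g_{s'}-b_{s'},b_s\rangle\ge-Cd_{s'}^2d_s .$$
Multiply by $w_s$, sum over $s$, and use $\langle g_{s'},b(w)\rangle\le Cd_{s'}|b(w)|$. This gives
$$d_{s'}\sum_{s\le s'}w_s\le C|b(w)|+Cd_{s'}\sum_{s>s'}w_sd_s.\tag{11}$$

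Let $T_k=\sum_{s:e_s\le4^{-k}}w_sd_s$. If the block $\{s:4^{-k-1}<e_s\le4^{-k}\}$ is non-empty, apply (11) at its last index. All $d_s$ in the block are of order $2^{-k}$, so
$$T_k\le(1+C2^{-k})T_{k+1}+C|b(w)|.$$
This also holds for an empty block. The product $\prod_k(1+C2^{-k})$ is finite, and $T_k\le C/n$ at $k=\lceil\log_2n\rceil$. Iterating down to $k=0$ yields
$$d(w)\le C|b(w)|\log n+C/n.\tag{12}$$

*Step 2: variance.* Write
$$\zeta_s-\Pi_s\zeta_0=(H_s^{-1}-\mathrm{Id})\Pi_szI_s+\Pi_sz(I_s-I_0).$$
For small $d_s$, the operator $H_s$ is the compression of $H_0(\beta_s^*)$ to $\mathcal V_s$. Condition 3 then gives $\|H_s^{-1}-\mathrm{Id}\|_{\rm op}\le Cd_s$. For other $d_s$ this bound holds by boundedness.

The indicators differ only if $|1-\langle z,\beta^\circ\rangle|\le|\langle z,b_s\rangle|$. By (6) and (T3) with $R=a_s$ and $k=2$,
$$\big(\mathbb E|\zeta_s-\Pi_s\zeta_0|^2/n\big)^{1/2}\le Cv_sa_s^{1/2}\log^{3/4}n\le C\delta_na_s.\tag{13}$$
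By Lemma 3 and nestedness,
$$\mathbb E\Big|\sum_sw_s\Pi_s\zeta_0\Big|^2\ge c\operatorname{tr}\Big\{\Big(\sum_sw_s\Pi_s\Big)^2\Big\}=c\sum_{s,s'}w_sw_{s'}\min(k_s,k_{s'})\ge\frac c{\log n}\Big(\sum_sw_s\sqrt{k_s}\Big)^2 .$$
For the last step, keep only the pairs whose dimensions lie in the same dyadic interval. Then apply the Cauchy–Schwarz inequality over the $O(\log n)$ intervals.

Nested models satisfy $S_n\le p_{\max}\le n$, so $t_n\le2\log n$. Minkowski's inequality and (13) now give
$$v(w)\le C\sqrt{\log n}\,\{V(w)^{1/2}+\delta_na(w)\}+C\sqrt{\log n/n}.$$
Add (12). In case (a), $\delta_n\log n=(\bar v^2\log^{10}n)^{1/4}\to0$, so the term in $a(w)$ can be absorbed into the left side. ∎

Call a random function of $w$ *negligible* if, for every $\eta>0$, there is a constant $C_\eta$ such that its absolute value is at most $\eta Q_1(w)+C_\eta\rho_n$. The bound must hold with probability tending to one, simultaneously over $w\in\mathcal W$ and the training samples involved.

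For a given training sample, let $u_s$ be the fitted vector of model $s$ minus $\beta^\circ$.

**Lemma 6.** *Under the assumptions of Theorem 2, the following are negligible:*
$$\text{(i)}\quad|u(w)|^2-Q_{n/m}(w),\qquad\qquad\text{(ii)}\quad(\mathbb P_j-P)\big(\ell_{\tilde\beta^{[-j]}(w)}-\ell_{\beta^\circ}\big).$$

*Proof.* We distinguish two regimes. Regime I consists of case (a), and of case (b) when the minimum in $\rho_n$ equals $\sqrt{Jt_n/n}$. In this regime,
$$a(w)\sqrt{Jt_n/n}\quad\text{is negligible}.\tag{14}$$
This follows from Lemma 5 in case (a), and from $a(w)\le C$ in case (b). Regime II is the rest of case (b), where $JS_n\log n/n\le\rho_n$ and $\bar v^4\le\rho_n$. Note that $\{r(w)+\sqrt{\rho_n}\}\sqrt{\rho_n}$ is always negligible.

*Step 1: a fixed weight vector.* Define the quadratic form
$$\Phi(w)=|b(w)+\bar\zeta(w)|^2-Q_{n/m}(w).$$
We claim that, for $q\ge2$,
$$\|\Phi(w)\|_{L^q}\le C\{r(w)+v(w)^2\}\sqrt{q/n}+Cq/n.\tag{15}$$
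Let $Z_1,\dots,Z_m$ be the sample values of $\zeta(w)$, with mean $\bar Z$. Put $\sigma^2=nV(w)/m$ and $D=\||\bar Z|^2-\sigma^2\|_{L^q}$.

By (6), $|Z_i|$ has sub-Gaussian norm at most $C\sqrt n\,v(w)$. Hence (T2) gives
$$\Big\|m^{-2}\sum_i|Z_i|^2-\sigma^2\Big\|_{L^q}\le Cv(w)^2\big(\sqrt{q/n}+q/n\big).$$
For the off-diagonal terms we use the standard decoupling identity (see Vershynin, 2018, Section 6.1). If $I$ is a uniformly random subset of $\{1,\dots,m\}$, then
$$\sum_{i\ne i'}\langle Z_i,Z_{i'}\rangle=4\,\mathbb E_I\Big\langle\sum_{i\in I}Z_i,\sum_{i\notin I}Z_i\Big\rangle.$$
Fix $I$ and condition on the first sum. By (6), the inner product has sub-Gaussian norm at most $C\sqrt m\,|\sum_{i\in I}Z_i|$. By Jensen's inequality,
$$\Big\|\,\Big|\sum_{i\in I}Z_i\Big|\,\Big\|_{L^q}\le m\big\||\bar Z|\big\|_{L^q}\le m(\sigma+\sqrt D).$$
Thus
$$D\le C\{v(w)^2+\sigma+\sqrt D\}\sqrt{q/n}+Cq/n,$$
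and the term in $\sqrt D$ can be absorbed. The cross term $2\langle b(w),\bar Z\rangle$ has $L^q$ norm at most $C|b(w)|\sqrt{q/n}$. This proves (15).

*Step 2: uniformity in $w$.* By Markov's inequality, $|\Phi(w)|$ exceeds $e$ times the bound (15) with probability at most $e^{-q}$.

In Regime I, apply this with $q=4t_n$ at all vertices of $\mathcal W$ and all midpoints of pairs of vertices. We have $r(w)+v(w)^2+\sqrt{t_n/n}\le Ca(w)$. By polarisation, the $(s,s')$ entry of the matrix of $\Phi$ is therefore at most $C(a_s+a_{s'})\sqrt{t_n/n}$ in absolute value. Hence $|\Phi(w)|\le Ca(w)\sqrt{t_n/n}$ on $\mathcal W$, and (14) applies.

In Regime II, apply it with $q=5S_n\log n$ on a $1/n$-net of $\mathcal W$ in the $\ell_1$ norm, with at most $(3n)^{S_n}$ points. On the net,
$$|\Phi(w)|\le C\{r(w)+\sqrt{\rho_n}\}\sqrt{\rho_n}.$$
On the event of Lemma 1, both $\Phi$ and $r$ are $C$-Lipschitz in $\ell_1$. The bound therefore extends to $\mathcal W$.

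In both regimes the union bound also covers the $J+1$ training samples. So $\Phi$ is negligible.

*Step 3: proof of (i).* Let $\varepsilon(w)=u(w)-b(w)-\bar\zeta(w)$. Lemma 1 gives
$$|\varepsilon(w)|^2\le C\delta_n^2v(w)^2+C\log n/n.$$
In case (b) this is at most $C\rho_n$. In case (a) it is negligible by Lemma 5 and $\delta_n\log n\to0$. For every $\eta>0$,
$$\big||u(w)|^2-|b(w)+\bar\zeta(w)|^2\big|\le\eta|b(w)+\bar\zeta(w)|^2+(1+\eta^{-1})|\varepsilon(w)|^2.$$
Together with Step 2 and $Q_{n/m}\le2Q_1$, this proves (i).

*Step 4: proof of (ii).* Condition on the $j$th training sample, which is independent of fold $j$. By Lemma 1 we may assume that $|u_s|\le Ca_s$ for all $s$. We apply (T1) to $f_u=\ell_{\beta^\circ+u}-\ell_{\beta^\circ}$ with $q=3\log n$. A union bound covers the $J$ folds and $O(\log n)$ dyadic values of $R\in[1/n,C]$.

In Regime I, take
$$T=R\cdot\operatorname{conv}\{0,u_1/a_1,\dots,u_{S_n}/a_{S_n}\}.$$
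This set has radius at most $CR$ and contains $u(w)$ whenever $a(w)\le R$. Thus (ii) is bounded in absolute value by $Ca(w)\sqrt{Jt_n/n}$, which is negligible by (14).

In Regime II, take $T$ to be the ball of radius $R$ in the span of the $u_s$. Then (ii) is bounded in absolute value by $C\{|u(w)|+1/n\}\sqrt{\rho_n}$, which is negligible by (i). ∎

**Proof of Theorem 2.** Fix $\eta\in(0,1/2)$. The quantity $c_n=\mathbb P'\ell_{\beta^\circ}$ does not depend on $w$. By Lemma 6(ii), $\mathrm{CV}_J(w)-c_n$ differs negligibly from
$$\frac1J\sum_{j=1}^J\big[L\{\tilde\beta^{[-j]}(w)\}-L(\beta^\circ)\big].$$

For a small constant $\epsilon>0$, consider the compact convex set
$$\mathcal K=\{w\in\mathcal W:\mathcal E_n(w)\le2\epsilon\}.$$
By (7) and Lemma 1, $|u(w)|\le C\sqrt\epsilon$ on $\mathcal K$ for every training sample. For such $u$, Condition 3 gives
$$\big|2\{L(\beta^\circ+u)-L(\beta^\circ)\}-|u|^2\big|\le C\sqrt\epsilon\,|u|^2 .$$
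Choose $\epsilon$ small in terms of $\eta$ and apply Lemma 6(i). With probability tending to one, for all $w\in\mathcal K$,
$$|2\mathcal E_n(w)-Q_1(w)|+\big|2\{\mathrm{CV}_J(w)-c_n\}-Q_\alpha(w)\big|\le\eta Q_1(w)+C_\eta\rho_n.\tag{16}$$

By Theorem 1(a), we may also assume that $\mathcal E_n(\hat w)\le\mathcal E_n^*+\eta\epsilon$. If $\mathcal E_n^*>\epsilon$, this already gives (3).

Otherwise $\mathcal K$ contains both $\hat w$ and a minimiser of $\mathcal E_n$. Let $q_*=\min_{\mathcal K}Q_1$. From (16), the definition of $\hat w$ and $Q_1\le Q_\alpha$,
$$(1-\eta)Q_\alpha(\hat w)\le(1+\eta)\min_{\mathcal K}Q_\alpha+2C_\eta\rho_n .$$
Since $\min_{\mathcal K}Q_\alpha\le2q_*$, Lemma 4 applies with $D=8\eta q_*+4C_\eta\rho_n$. It gives
$$r(\hat w)\le\big(\sqrt{K_J}+\sqrt{8\eta}\big)\sqrt{q_*}+2\sqrt{C_\eta\rho_n}.\tag{17}$$
Using (16) once more,
$$2\mathcal E_n(\hat w)\le(1+\eta)r(\hat w)^2+C_\eta\rho_n,\qquad(1-\eta)q_*\le2\mathcal E_n^*+C_\eta\rho_n .$$
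Square (17) using $(a+b)^2\le(1+\eta)a^2+(1+\eta^{-1})b^2$, and substitute. The result is
$$\mathcal E_n(\hat w)\le(K_J+C\sqrt\eta)\mathcal E_n^*+C_\eta'\rho_n.$$
As $\eta$ is arbitrary, (3) follows. ∎

**Proof of Corollary 1.** The statements about $\hat w$ follow from (3).

For $\check w$, (9) shows that $2\,\mathrm{CV}_3-\mathrm{CV}_2$ is uniformly within $o_p(1)$ of $R_n$. We may therefore restrict attention to $\mathcal K$, as above. The values of $\alpha$ for three and two folds are $\alpha_3=3/2+O(1/n)$ and $\alpha_2=2+O(1/n)$. Hence
$$2Q_{\alpha_3}-Q_{\alpha_2}=\{1+O(1/n)\}Q_1.$$
Applying (16) to both criteria gives $Q_1(\check w)\le(1+C\eta)q_*+C_\eta'\rho_n$ for small $\eta$. So (3) holds for $\check w$ with $K_J$ replaced by one.

Finally, assume (4). The minimum in (4) is at most $p_{\max}$, so $\rho_n\to0$. Since $a_s^2\ge c(e_s+p_s/n)$, Lemma 5 gives $\min_{\mathcal W}Q_1/\rho_n\to\infty$. Lemma 6(i) and (7) then give $\mathcal E_n^*/\rho_n\to\infty$ in probability. ∎

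### A.5 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** The vector $yx^+\sim N(\mu,\Sigma)$ is independent of $y$. For $\beta=(a,\theta)$,
$$yx^T\beta\overset d=ya+\theta^T\mu+(\theta^T\Sigma\theta)^{1/2}N,\qquad\|\beta\|^2=a^2+(\theta^T\mu)^2+\theta^T\Sigma\theta,$$
where $N$ is standard normal and independent of $y$. This gives Condition 1.

Within $\mathcal V_s$, change coordinates linearly so that $\Sigma=I$ and $\mu=(\Delta_s,0,\dots,0)^T$. Then $\|\cdot\|$ is uniformly equivalent to the Euclidean norm.

The function $\sigma\mapsto\mathbb E\{1-\sigma(\Delta+N)\}_+$ has derivative $-\Delta$ at zero and tends to infinity. For $\sigma>0$ its second derivative is $\sigma^{-3}\phi(1/\sigma-\Delta)>0$, where $\phi$ is the normal density. For $\Delta>0$ it therefore has a unique minimiser $\sigma(\Delta)>0$, which is smooth in $\Delta$ by the implicit function theorem.

Write $\sigma=\sigma(\Delta_s)$, which is bounded away from zero and infinity. By symmetry, $(0,\sigma,0,\dots,0)^T$ is a stationary point of $L$, and hence a minimiser. The margin at this point is $\sigma(\Delta_s+N)$, which gives Condition 2. The Hessian there is
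$$\sigma^{-1}\phi(1/\sigma-\Delta_s)\operatorname{diag}(1,\sigma^{-2},1,\dots,1).$$
Its eigenvalues are bounded above and below, so the minimiser is also unique.

Lastly, $L$ is a fixed smooth function of the three variables $(a,\Delta_s\theta_1,\|\theta\|_2)$ where $\theta\neq0$. When $\|\theta\|_2\ge\sigma/2$, the first three derivatives of $\theta\mapsto\|\theta\|_2$ have operator norms bounded independently of the dimension. The chain rule thus bounds the third derivative of $L$ near $\beta_s^*$. This completes Condition 3. ∎

**Proof of Theorem 3.** By Lemma 2, Conditions 1–3 hold uniformly in $h=h_n\in[0,1]$. With $\Delta=\sqrt{1+h^2}$, its proof gives
$$\beta_1^*=(0,\sigma(1),0,\dots,0)^T,\qquad\beta_2^*=\beta^\circ=\big(0,\sigma(\Delta)\mu^T/\Delta\big)^T.$$
The distance $d_1$ is continuous in $h$, vanishes at $h=0$, and is at least $c$ at $h=1$. The quantity $\nu=\mathbb E|\zeta_2|^2/n$ is also continuous in $h$. By (6) and Lemma 3, it lies between $cp/n$ and $Cp/n$. The intermediate value theorem therefore provides $h_n$ with $d_1^2=\alpha\nu$.

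Write $w=(1-\omega,\omega)$. Since $\mathbb E|\zeta_1|^2/n=O(1/n)=o(\nu)$, uniformly in $\omega\in[0,1]$,
$$B(w)=\alpha(1-\omega)^2\nu,\qquad V(w)=\{\omega^2+o(1)\}\nu .$$
Here $\sup_w\mathcal E_n(w)=o_p(1)$. So for every $\eta$, (16) holds on all of $\mathcal W$ with probability tending to one. Moreover, $\rho_n=o(\nu)$ and $\alpha\to\alpha_*=J/(J-1)$. Uniformly in $\omega$ and in probability,
$$\frac{2\mathcal E_n(w)}\nu\to\alpha_*(1-\omega)^2+\omega^2,\qquad\frac{2\{\mathrm{CV}_J(w)-c_n\}}\nu\to\alpha_*\{(1-\omega)^2+\omega^2\}.$$
The second limit has its unique minimum at $\omega=1/2$, so $\hat\omega\to1/2$. The first limit equals $(1+\alpha_*)/4$ at that point, and its minimum is $\alpha_*/(1+\alpha_*)$. Thus $\mathcal E_n^*$ is of exact order $p/n$, and
$$\frac{\mathcal E_n(\hat w)}{\mathcal E_n^*}\to\frac{(1+\alpha_*)^2}{4\alpha_*}=1+\frac1{4J(J-1)}$$
in probability. ∎
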